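\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\om}{\bm{\omega}}
\newcommand{\oms}{\bm{\omega}^{\star}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Synchronized Inertia Estimation Under Weak Excitation: The Optimal Amplitude Exponents of Smooth Regressor Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the scalar regressor of a smooth mixing scheme can be when the constant inertia matrix of a rigid body is estimated from weakly exciting, noise-free data on a fixed time interval. Let the angular velocity be an $\varepsilon$-perturbation of a motion that leaves $k\geq1$ of the six inertia parameters undetermined. The determinant used in dynamic regressor extension and mixing (DREM) is then $O(\varepsilon^{2k})$, and the part of it retained in the composite learning law of Shao \textit{et al.} is $O(\varepsilon^{4k})$. We show that $k$ can only be $1,2,3,4$ or $6$, and that the best possible exponents are $2,4,4,6$ and $6$, respectively. The lower bounds hold for every nonnegative scalar regressor that is of class $C^{6}$ in the data, whatever its memory. They also limit the progress of every $C^{6}$ estimator whose errors are synchronized or element-wise non-expanding. A single scheme attains all five exponents, for an open dense set of perturbation directions. It involves no division and no differentiation, and rests on a linear transport equation for $\om^{\top}(t)\bm{J}\om(s)$ whose coefficients are independent of the inertia $\bm{J}$. This scheme stores the measured signals; for a body that starts from rest, $18$ integrators suffice. No $C^{12}$ scheme designed for arbitrary regressors improves on the exponent $2k$.
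\end{abstract}

\begin{IEEEkeywords}
Inertia identification, regressor mixing, synchronized convergence, interval excitation, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} inertia matrix of a spacecraft is seldom known accurately, and its on-line identification has long been studied together with attitude tracking. Classical adaptive laws identify it along persistently exciting references \cite{ahmed}. Operational references, such as a fixed attitude, a steady spin or a slew about one axis, are not exciting. Along them, the missing information comes only from the small deviation of the body from its reference.

Estimators with memory can exploit such a transient, because they need excitation on one interval only \cite{chowdhary,wang}. Among them, dynamic regressor extension and mixing (DREM) \cite{aranovskiy,ortega} has a distinctive feature. It converts the vector regression into scalar ones that share a regressor $\Delta$, so that all estimation errors decrease monotonically and in constant ratio. Constancy of these ratios underlies synchronized convergence \cite{li}. Shao \textit{et al.} \cite{shao} brought this procedure to anti-unwinding attitude tracking. They take $\Delta$ to be the $6\times6$ determinant of Kreisselmeier's extension \cite{kreisselmeier}, and retain its effect by means of a filter from \cite{yi}. The determinant is very small when the excitation is weak. In their simulation, whose reference turns about a fixed axis, it is multiplied by $10^{9}$.

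Later work has produced scalar regressors in other ways, by energy pumping and damping \cite{bobtsov} or by mixing after a gradient or least-squares stage \cite{wang,ortegaLS}. The dependence of the rate on the size of $\Delta$ has also been removed by nonsmooth operations, namely division above a threshold \cite{glushchenko} and resets \cite{saoud}. All these methods are designed for arbitrary regressors. In spacecraft identification, the momentum and energy balances are established sources of regression equations \cite{psiaki,tanygin}. To our knowledge, however, it has not been determined how small a smooth scalar regressor must be, or whether the structure of Euler's equation allows one that is larger than the determinant.

This paper answers both questions for a constant inertia, noise-free data and a fixed horizon. Suppose that the motion is at distance $\varepsilon$ from a nominal one that leaves $k$ parameters undetermined. We prove that every nonnegative $C^{6}$ scalar regressor is $O(\varepsilon^{\mu})$, with $\mu$ as in Table~\ref{tab}. We then construct one that has exactly this order at every nominal motion, in generic directions. The determinant is thus optimal for $k\leq2$, but not at rest, at a steady spin or along a single-axis slew. Two facts about the rigid body drive the proofs. First, the free motions of a thin rod form an infinite-dimensional family of non-exciting motions. They force the exponent at a steady spin to be as bad as at rest. Second, the two-time product $\om^{\top}(t)\bm{J}\om(s)$ obeys a closed linear equation with measured coefficients. This allows one $3\times3$ matrix to be used twice, once for the angular momentum and once for the inertia, so that the resulting regressor is a square.

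\begin{table}[t]
\caption{Powers of $\varepsilon$ in the scalar regressor. Smaller is better.}
\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Nominal motion & $k$ & Retained & DREM & Optimal\\
 & & in \cite{shao}, $4k$ & $2k$ & $\mu$\\
\hline
Rest & 6 & 24 & 12 & \textbf{6}\\
Steady spin & 4 & 16 & 8 & \textbf{6}\\
Fixed axis, varying rate & 3 & 12 & 6 & \textbf{4}\\
Other planar rod motion & 2 & 8 & 4 & \textbf{4}\\
Other non-exciting motion & 1 & 4 & 2 & \textbf{2}\\
\hline
\end{tabular}
\end{table}

Section~\ref{secII} formulates the problem and classifies the non-exciting motions. Section~\ref{secIII} proves the lower bounds and constructs the optimal scheme. Section~\ref{secIV} discusses consequences and limitations, Section~\ref{secV} gives closed-form examples, and Section~\ref{secVI} concludes.

\section{Problem Formulation and Preliminaries}\label{secII}

We write $\Sym$ for the real symmetric $3\times3$ matrices with the Frobenius inner product. A matrix $\bm{J}\in\Sym$ is identified with $\bm{\theta}=[J_{11},J_{22},J_{33},J_{23},J_{13},J_{12}]^{\top}$ when convenient. The matrix $\bm{S}(\bm{x})$ is defined by $\bm{S}(\bm{x})\bm{y}=\bm{x}\times\bm{y}$, and $\adj$ denotes the adjugate. A horizon $T>0$ and an integer $\ell\geq1$ are fixed, and
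\[
\mathcal{X}=C^{\ell}([0,T];\mathbb{R}^{3}),\qquad \mathcal{U}=C^{\ell-1}([0,T];\mathbb{R}^{3}).
\]
Derivatives of maps on Banach spaces are Fr\'echet derivatives. A map is \emph{entire} if it is a series of continuous homogeneous polynomials whose supremum norms are summable on every ball. Entire maps are $C^{\infty}$.

\subsection{Rigid-Body Dynamics}

For $\bm{K}\in\Sym$ and $\om\in\mathcal{X}$, put
\begin{equation}\label{eq:E}
\bm{E}_{\bm{K}}[\om]=\bm{K}\dot{\om}+\om\times\bm{K}\om .
\end{equation}
A fully actuated body with constant inertia $\bm{J}$, angular velocity $\om$ and torque $\bm{u}$ satisfies $\bm{u}=\bm{E}_{\bm{J}}[\om]$. Every $\om\in\mathcal{X}$ is therefore a possible motion. In terms of $\bm{h}=\bm{J}\om$,
\begin{equation}\label{eq:h}
\dot{\bm{h}}=\bm{h}\times\om+\bm{u}.
\end{equation}
The inertia is known only to lie in a nonempty open set $\mathcal{J}\subset\Sym$. The data are the exact signals $(\om,\bm{u})\in\mathcal{X}\times\mathcal{U}$. For a given initial orientation, the attitude is an entire function of $\om$, so it need not be listed among the data.

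\subsection{Regression and the Standard Determinant}

Define
\begin{equation}\label{eq:K}
\mathcal{K}(\om)=\{\bm{K}\in\Sym:\bm{E}_{\bm{K}}[\om]\equiv\bm{0}\},\quad k(\om)=\dim\mathcal{K}(\om).
\end{equation}
Two inertias give the same data along $\om$ exactly when their difference lies in $\mathcal{K}(\om)$. We call $\om$ \emph{blind} if $k(\om)\geq1$.

Let $\mathcal{H}$ be the filter $1/(s+a)$, $a>0$, with zero initial state. The regression used in \cite{shao} is $\bm{u}_{f}=\bm{W}_{a}\bm{\theta}$, where $\bm{u}_{f}=\mathcal{H}\bm{u}$ and $\bm{W}_{a}\bm{\theta}=\mathcal{H}\bm{E}_{\bm{J}}[\om]$. Integration by parts removes $\dot{\om}$ from $\bm{W}_{a}$. With $b>0$, set
\begin{equation}\label{eq:NM}
[\bm{N}~~\bm{M}]=\int_{0}^{T}e^{-b(T-t)}\bm{W}_{a}^{\top}[\bm{W}_{a}~~\bm{u}_{f}]\dd t .
\end{equation}
The DREM pair is
\begin{equation}\label{eq:D0}
\Delta_{0}=\det\bm{N},\qquad \bm{Y}_{0}=\adj(\bm{N})\bm{M}=\Delta_{0}\bm{\theta}.
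\end{equation}
Since $\mathcal{H}$ is injective, $\ker\bm{N}=\mathcal{K}(\om)$. Interval excitation on $[0,T]$ is thus the condition $k(\om)=0$.

\subsection{Objective}

\begin{definition}\label{def1}
A \emph{mixing scheme} is a pair of maps $\Delta:\mathcal{X}\times\mathcal{U}\to\mathbb{R}$ and $\bm{Y}:\mathcal{X}\times\mathcal{U}\to\Sym$ such that
\[
\bm{Y}=\Delta\bm{J}\quad\text{and}\quad\Delta\geq0
\]
at $(\om,\bm{E}_{\bm{J}}[\om])$, for all $\om\in\mathcal{X}$ and $\bm{J}\in\mathcal{J}$.
\end{definition}

With the pair held constant, the learning law
\begin{equation}\label{eq:law}
\dot{\hat{\bm{J}}}=-\gamma(\Delta\hat{\bm{J}}-\bm{Y}),\qquad\gamma>0,
\end{equation}
contracts every error component at the same rate $\gamma\Delta$. If a scalar regressor can change sign, its gradient law is \eqref{eq:law} for the mixing scheme $(\Delta^{2},\Delta\bm{Y})$. The lower bounds will also cover estimators that do not form a scalar regressor at all.

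\begin{definition}\label{def2}
An \emph{estimator} consists of an initial guess $\hat{\bm{J}}^{0}\in\Sym$ and a map $\hat{\bm{J}}:\mathcal{X}\times\mathcal{U}\to\Sym$. Evaluate it at $(\om,\bm{E}_{\bm{J}}[\om])$. It is \emph{synchronized} if, for every $\om$ and every $\bm{J}\in\mathcal{J}$, there is $\rho\leq1$ with
\[
\hat{\bm{J}}-\bm{J}=\rho\,(\hat{\bm{J}}^{0}-\bm{J}).
\]
It is \emph{element-wise non-expanding} if $|\hat{J}_{ij}-J_{ij}|\leq|\hat{J}^{0}_{ij}-J_{ij}|$ for all $i,j$, all $\om$ and all $\bm{J}\in\Sym$.
\end{definition}

Neither definition restricts the memory, and measured derivatives of any fixed order are allowed by taking $\ell$ large. Given a nominal motion $\oms$, our objective is to find the least power of $\varepsilon$ that a smooth $\Delta$, or a smooth correction $\hat{\bm{J}}-\hat{\bm{J}}^{0}$, can have along $\oms+\varepsilon\bm{v}$. The answer will be
\begin{equation}\label{eq:mu}
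\mu(\oms)=
\begin{cases}
2, & k(\oms)=1,\\
4, & k(\oms)\in\{2,3\},\\
6, & k(\oms)\in\{4,6\}.
\end{cases}
\end{equation}

\subsection{Definitions and Lemmas}

\begin{definition}\label{def3}
A motion is \emph{planar}, with unit normal $\bm{m}$, if $\bm{m}^{\top}\om\equiv0$. It is a \emph{rod motion}, with unit axis $\bm{n}$, if
\begin{equation}\label{eq:rod}
\om=w\bm{n}+\bm{z},\qquad\bm{n}^{\top}\bm{z}=0,\qquad\dot{\bm{z}}=-w\,\bm{n}\times\bm{z}
\end{equation}
for some scalar function $w$.
\end{definition}

Both kinds of motion are blind. A planar motion has $\bm{m}\bm{m}^{\top}\in\mathcal{K}(\om)$. Condition \eqref{eq:rod} is equivalent to $\mathbf{I}_{3}-\bm{n}\bm{n}^{\top}\in\mathcal{K}(\om)$, and describes a free thin rod with an arbitrary rate $w(t)$ about its own axis.

\begin{lemma}\label{lem1}
We have $k=6$ if $\om\equiv\bm{0}$, $k=4$ if $\om$ is a nonzero constant, and $k=3$ if $\om$ is nonconstant and confined to a line through the origin. For every other motion $k\leq2$, and $k=2$ holds if and only if the motion is both planar and a rod motion.
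\end{lemma}

\textit{Proof}: The proof is given in Appendix A.

\begin{lemma}\label{lem2}
Let $F\geq0$ be of class $C^{p}$ near a point $x$ of a Banach space. Suppose that its first nonzero Taylor term at $x$ is a form $Q$ of degree $d\leq p$. Then:
\begin{enumerate}
\item $Q\geq0$, and $d$ is even;
\item $Q(v)=0$ if $F$ vanishes along a curve $x+\varepsilon v+o(\varepsilon)$;
\item if the space is a product, $v=(v_{1},\dots,v_{j},v')$, and $Q(v)=0$ whenever some $v_{i}=0$, then every multihomogeneous part of $Q$ has degree at least two in each $v_{i}$. In particular, $d\geq2j$.
\end{enumerate}
\end{lemma}

\textit{Proof}: The proof is given in Appendix B.

\begin{lemma}\label{lem3}
Let $k=k(\oms)\geq1$. Along $\oms+\varepsilon\bm{v}$,
\[
\Delta_{0}=Q_{0}(\bm{v})\varepsilon^{2k}+O(\varepsilon^{2k+1}),\qquad Q_{0}\not\equiv0 .
\]
If $Q_{0}(\bm{v})\neq0$, then $\lambda_{\min}(\bm{N})/\varepsilon^{2}$ is bounded away from zero as $\varepsilon\to0$.
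\end{lemma}

\textit{Proof}: The proof is given in Appendix C.

\section{Lower Bounds and Optimal Mixing}\label{secIII}

We first show that no smooth scheme does better than \eqref{eq:mu}. We then derive the transport equation, obtain from it a regression for the angular momentum, and assemble a scheme that attains \eqref{eq:mu}.

\subsection{Lower Bounds on the Exponent}

\begin{theorem}\label{thm1}
Let $\oms$ be blind, $\mu=\mu(\oms)$ and $\bm{J}\in\mathcal{J}$. For the data generated by $\bm{J}$ along $\oms+\bm{v}$, the following hold as $\|\bm{v}\|_{\mathcal{X}}\to0$:
\begin{enumerate}
\item every mixing scheme with $\Delta$ of class $C^{6}$ satisfies $\Delta=O(\|\bm{v}\|_{\mathcal{X}}^{\mu})$;
\item every $C^{6}$ estimator that is synchronized or element-wise non-expanding satisfies $\hat{\bm{J}}-\hat{\bm{J}}^{0}=O(\|\bm{v}\|_{\mathcal{X}}^{\mu})$.
\end{enumerate}
\end{theorem}

\textit{Proof}: \emph{Step 1.} In each case we write the quantity to be bounded as a $C^{6}$ functional $F(\om)\geq0$ that vanishes on all blind motions. Smoothness is inherited because $\om\mapsto\bm{E}_{\bm{J}}[\om]$ is a continuous polynomial.

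For a mixing scheme, take $F=\Delta$. If $\bm{0}\neq\bm{K}\in\mathcal{K}(\om)$ and $s\neq0$ is small, then $\bm{J}+s\bm{K}\in\mathcal{J}$ gives the same data as $\bm{J}$. Hence $\Delta\bm{J}=\Delta(\bm{J}+s\bm{K})$, and $\Delta=0$.

For estimators we use two observations. A blind motion has a non-scalar $\bm{K}\in\mathcal{K}(\om)$, since $\mathbf{I}_{3}\in\mathcal{K}(\om)$ implies that $\om$ is constant and $k\geq4$. Moreover, $\bm{R}\bm{K}\bm{R}^{\top}\in\mathcal{K}(\bm{R}\om)$ for each constant $\bm{R}\in SO(3)$.

Let the estimator be synchronized, and put $\bm{D}=\bm{J}-\hat{\bm{J}}^{0}$. If $\bm{D}=\bm{0}$, then $\hat{\bm{J}}=\hat{\bm{J}}^{0}$ and there is nothing to prove. Otherwise take
\[
F=\langle\hat{\bm{J}}-\hat{\bm{J}}^{0},\bm{D}\rangle/\|\bm{D}\|=\|\hat{\bm{J}}-\hat{\bm{J}}^{0}\| .
\]
The correction $\hat{\bm{J}}-\hat{\bm{J}}^{0}$ is a multiple of both $\bm{D}$ and $\bm{D}+s\bm{K}$. It vanishes if $\bm{K}$ is not parallel to $\bm{D}$. If $\bm{K}$ is parallel to $\bm{D}$, there are rotations $\bm{R}\to\mathbf{I}_{3}$ for which $\bm{R}\bm{K}\bm{R}^{\top}$ is not. Otherwise $\bm{K}$ would commute with all rotations near the identity and would be scalar. Then $F(\bm{R}\om)=0$, and $F(\om)=0$ by continuity.

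Let the estimator be element-wise non-expanding, and fix $i,j$. If $D_{ij}=0$, that entry does not move. Otherwise take
\[
F=\operatorname{sign}(D_{ij})(\hat{J}_{ij}-\hat{J}^{0}_{ij})=|\hat{J}_{ij}-\hat{J}^{0}_{ij}| .
\]
If $K_{ij}\neq0$, some $\bm{J}+s\bm{K}$ has $(i,j)$ entry $\hat{J}^{0}_{ij}$, which forces $F(\om)=0$. For non-scalar $\bm{K}$, the analytic function $\bm{R}\mapsto(\bm{R}\bm{K}\bm{R}^{\top})_{ij}$ is not identically zero on $SO(3)$. It is therefore nonzero on a dense set, and continuity again gives $F(\om)=0$.

\emph{Step 2.} By Taylor's theorem, it suffices to show that $F$ has no nonzero Taylor term of degree less than $\mu$ at $\oms$. Suppose that $Q$ is the first nonzero term and has degree $d<\mu$. By Lemma~\ref{lem2} and $F(\oms)=0$, the degree $d$ is even and at least two. This settles the case $k=1$.

Two families of blind motions supply zeros of $Q$. If $\oms$ is planar with normal $\bm{m}$, then
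\begin{equation}\label{eq:z1}
Q(\bm{v})=0\quad\text{whenever}\quad\bm{m}^{\top}\bm{v}\equiv0 .
\end{equation}
If $\oms$ is a rod motion \eqref{eq:rod}, then so is
$(w+\varepsilon\dot{\phi})\bm{n}+e^{-\varepsilon\phi\bm{S}(\bm{n})}\bm{z}$
for every scalar function $\phi\in C^{\ell+1}$. Hence
\begin{equation}\label{eq:z2}
Q(\dot{\phi}\,\bm{n}-\phi\,\bm{n}\times\oms)=0 .
\end{equation}
We shall also use the fact that the zeros of a nonnegative quadratic form make up a linear subspace.

\emph{Case $k=2$.} Here $d=2$, and both \eqref{eq:z1} and \eqref{eq:z2} apply by Lemma~\ref{lem1}. We claim that $\bm{m}^{\top}\bm{n}\neq0$. If not, $\bm{z}$ would be orthogonal to $\bm{m}$ and $\bm{n}$. As $\bm{z}$ has constant nonzero length, it would be constant, so $w=0$ and $\oms$ would be constant, contrary to $k=2$. Consequently, for any $\bm{v}\in\mathcal{X}$ the linear equation
\[
(\bm{m}^{\top}\bm{n})\dot{\phi}-\bm{m}^{\top}(\bm{n}\times\oms)\phi=\bm{m}^{\top}\bm{v}
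\]
has a solution $\phi\in C^{\ell+1}$. Thus $\bm{v}$ is the sum of a zero of type \eqref{eq:z2} and a zero of type \eqref{eq:z1}. It follows that $Q\equiv0$, a contradiction.

\emph{Cases $k=3$ and $k=6$.} Choose a right-handed orthonormal frame $\bm{e}_{1},\bm{e}_{2},\bm{e}_{3}$ with $\oms$ along $\bm{e}_{3}$. By \eqref{eq:z1}, $Q$ vanishes when $v_{1}\equiv0$ and when $v_{2}\equiv0$, so Lemma~\ref{lem2} gives $d\geq4$. If $\oms\equiv\bm{0}$, it also vanishes when $v_{3}\equiv0$, so $d\geq6$. Either conclusion contradicts $d<\mu$.

\emph{Case $k=4$.} Write $\oms=\Omega\bm{e}_{3}$ with $\Omega\neq0$. The preceding argument gives $d=4$. It also shows that $Q=Q(v_{1},v_{2})$ is independent of $v_{3}$ and is a nonnegative quadratic form in each argument. The steady spin is a rod motion with axis $\bm{e}_{1}$, and also with axis $\bm{e}_{2}$. By \eqref{eq:z2}, $Q(\dot{\phi},\Omega\phi)=Q(-\Omega\phi,\dot{\phi})=0$, that is,
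\[
Q(\dot{\phi},\phi)=Q(\phi,\dot{\phi})=0\quad\text{for all smooth }\phi .
\]
Apply the first identity to $\dot{\phi}$. Then $\ddot{\phi}$ and $\phi$ are both zeros of $Q(\cdot,\dot{\phi})$, and hence
\begin{equation}\label{eq:osc}
Q(\ddot{\phi}+\nu^{2}\phi,\dot{\phi})=0\quad\text{for all }\nu>0 .
\end{equation}
Given a smooth $x$, let $\phi$ solve $\ddot{\phi}+\nu^{2}\phi=x$. The functions $\phi+\sin\nu t$ and $\phi+\cos\nu t$ solve the same equation. Subtracting the corresponding zeros of $Q(x,\cdot)$ yields
\[
Q(x,\cos\nu t)=Q(x,\sin\nu t)=0\quad\text{for all }\nu>0 .
\]
These sinusoids span a dense subspace of $C^{\ell}[0,T]$, as one sees by extending a function periodically with zero mean and taking Fej\'er sums. Smooth $x$ are dense as well. Therefore $Q\equiv0$, a contradiction. \done

\subsection{An Inertia-Free Transport Equation}

If $\bm{h}$ were known, $\bm{h}=\bm{J}\om$ could be mixed with a $3\times3$ determinant. For a body that is already rotating, however, the initial momentum is unknown. Eliminating it costs a second determinant, and a product of two different determinants need not have a fixed sign. The following identity will make the two coincide. Define
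\[
g(t,s)=\om^{\top}(t)\bm{J}\om(s),\qquad G(t,s)=\om^{\top}(t)\om(s),
\]
and the measured quantity
\begin{align}
f(t,s)={}&\bm{u}^{\top}(t)\om(s)+\bm{u}^{\top}(s)\om(t)\nonumber\\
&+(\om(t)\times\om(s))^{\top}\int_{s}^{t}\bm{u}(\sigma)\dd\sigma .\label{eq:f}
\end{align}
For a scalar function $\psi(t,s)$, $s\leq t$, let
\begin{equation}\label{eq:C}
(\mathcal{C}\psi)(t,s)=\int_{s}^{t}\big[\psi(t,\sigma)G(\sigma,s)-G(t,\sigma)\psi(\sigma,s)\big]\dd\sigma .
\end{equation}

\begin{lemma}\label{lem4}
For every $\bm{J}\in\Sym$ and $\bm{u}=\bm{E}_{\bm{J}}[\om]$,
\begin{equation}\label{eq:tr}
(\partial_{t}+\partial_{s})g=\mathcal{C}g+f,\qquad0\leq s\leq t\leq T .
\end{equation}
\end{lemma}

\textit{Proof}: Put $\bm{x}=\om(t)\times\om(s)$. Since $\bm{J}$ is symmetric, $g(t,s)=\bm{h}^{\top}(t)\om(s)=\bm{h}^{\top}(s)\om(t)$. Differentiate the first expression in $t$ and the second in $s$. By \eqref{eq:h},
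\begin{align*}
\partial_{t}g&=\bm{h}^{\top}(t)\bm{x}+\bm{u}^{\top}(t)\om(s),\\
\partial_{s}g&=-\bm{h}^{\top}(s)\bm{x}+\bm{u}^{\top}(s)\om(t).
\end{align*}
In the sum, substitute $\bm{h}(t)-\bm{h}(s)=\int_{s}^{t}(\bm{h}\times\om+\bm{u})\dd\sigma$. Lagrange's identity gives
\[
(\bm{h}(\sigma)\times\om(\sigma))^{\top}\bm{x}=g(t,\sigma)G(\sigma,s)-G(t,\sigma)g(\sigma,s),
\]
and \eqref{eq:tr} follows. \done

We solve \eqref{eq:tr} along characteristics by successive approximation, as is customary for the kernel equations of backstepping \cite{krstic}. Fix a center $c\in(0,T)$ and consider the convex set
\[
\mathcal{D}_{c}=\{(t,s):0\leq s\leq t\leq T,\ t-s\leq T-c\}.
\]
For $\psi\in C(\mathcal{D}_{c})$ and $x\in C[0,T]$, define
\begin{align}
(\mathcal{I}\psi)(t,s)&=\int_{c}^{s}\psi(\sigma+t-s,\sigma)\dd\sigma,\label{eq:I}\\
(\mathcal{P}x)(t,s)&=x(c+t-s).\label{eq:P}
\end{align}
All arguments of $\psi$ in \eqref{eq:C} and \eqref{eq:I} remain in $\mathcal{D}_{c}$. Induction on $j$ gives
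\begin{equation}\label{eq:vol}
|((\mathcal{IC})^{j}\psi)(t,s)|\leq\frac{\big(2T\|\om\|_{\infty}^{2}(t-s)\big)^{j}}{j!}\|\psi\|_{\infty}.
\end{equation}
Hence
\begin{equation}\label{eq:S}
\mathcal{S}=\sum_{j\geq0}(\mathcal{IC})^{j}=(1-\mathcal{IC})^{-1}
\end{equation}
is an entire function of $\om$ in the supremum norm, with bounds independent of $c$.

Let $\bm{h}_{c}=\bm{h}(c)$, so that $g(\cdot,c)=\bm{h}_{c}^{\top}\om$. Integrating \eqref{eq:tr} from $(c+t-s,c)$ to $(t,s)$ gives $g=\mathcal{P}(\bm{h}_{c}^{\top}\om)+\mathcal{IC}g+\mathcal{I}f$. Therefore
\begin{equation}\label{eq:g}
g=\mathcal{SP}(\bm{h}_{c}^{\top}\om)+\mathcal{SI}f\quad\text{on }\mathcal{D}_{c}.
\end{equation}

\subsection{Mixing Twice With One Matrix}

For a lag $0\leq\tau\leq\varrho(c):=\min\{c,T-c\}$, define the linear functional
\begin{equation}\label{eq:T}
\mathcal{T}x=(\mathcal{SP}x)(c,c-\tau)-x(c-\tau).
\end{equation}
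It depends only on $\om$, $c$ and $\tau$, and it acts entry by entry on vectors and matrices. Put
\[
\bm{r}=\mathcal{T}\om,\qquad\beta=-(\mathcal{SI}f)(c,c-\tau).
\]
Evaluate \eqref{eq:g} at $(c,c-\tau)$, where $g=\bm{h}_{c}^{\top}\om(c-\tau)$. The result is a regression for the momentum,
\begin{equation}\label{eq:r1}
\bm{r}^{\top}\bm{h}_{c}=\beta .
\end{equation}

The vector $\bm{r}$ is also a regressor for the inertia. Indeed, the scalar functional $\mathcal{T}$ commutes with the constant matrix $\bm{J}$, so $\bm{J}\bm{r}=\mathcal{T}\bm{h}$. Let $\bm{\Phi}(t,s)$ be the transition matrix of $\dot{\bm{x}}=-\bm{S}(\om)\bm{x}$. Variation of constants in \eqref{eq:h} gives
\begin{equation}\label{eq:r2}
\bm{J}\bm{r}=\bm{B}\bm{h}_{c}+\bm{\eta},
\end{equation}
where
\[
\bm{B}=\mathcal{T}\bm{\Phi}(\cdot,c),\qquad
\bm{\eta}=\mathcal{T}\!\int_{c}^{\,\cdot}\bm{\Phi}(\cdot,\sigma)\bm{u}(\sigma)\dd\sigma .
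\]

Now take three lags $\bm{\tau}=(\tau_{1},\tau_{2},\tau_{3})$ with the same center, and index the above quantities accordingly. Set
\begin{align}
\bm{A}&=[\bm{r}_{1}~\bm{r}_{2}~\bm{r}_{3}],\qquad\delta=\det\bm{A},\nonumber\\
\bm{p}&=\adj(\bm{A}^{\top})[\beta_{1},\beta_{2},\beta_{3}]^{\top},\label{eq:A}\\
\bm{P}&=[\bm{B}_{1}\bm{p}+\delta\bm{\eta}_{1}~~~\bm{B}_{2}\bm{p}+\delta\bm{\eta}_{2}~~~\bm{B}_{3}\bm{p}+\delta\bm{\eta}_{3}].\nonumber
\end{align}
By \eqref{eq:r1}, $\bm{p}=\delta\bm{h}_{c}$. By \eqref{eq:r2}, $\bm{P}=\delta\bm{J}\bm{A}$. Consequently,
\begin{equation}\label{eq:sq}
\bm{P}\adj(\bm{A})=\delta^{2}\bm{J}.
\end{equation}

\begin{lemma}\label{lem5}
For every $\oms\in\mathcal{X}$ there are $c\in(0,T)$ and $\bm{\tau}\in(0,\varrho(c))^{3}$ such that $\delta$, as a function of $\om\in\mathcal{X}$, has a nonzero Taylor term of degree at most three at $\oms$. If $\oms$ is nonconstant, the degree can be taken at most two.
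\end{lemma}

\textit{Proof}: By \eqref{eq:P} and \eqref{eq:T},
\begin{equation}\label{eq:rem}
\bm{r}=\om(c+\tau)-\om(c-\tau)+((\mathcal{S}-1)\mathcal{P}\om)(c,c-\tau).
\end{equation}
We first show that, for any distinct lags in $(0,\varrho(c))$, the derivative of $\om\mapsto\bm{A}$ maps $\mathcal{X}$ onto $\mathbb{R}^{3\times3}$. Let a prime denote the derivative in the direction $\bm{v}$. Both arguments of $G$ are integrated in $\mathcal{IC}$, and the argument of $\bm{v}$ is integrated in $\mathcal{CP}\bm{v}$. Hence
\begin{align*}
\|(\mathcal{IC})'\|&\leq4T\|\om\|_{\infty}\|\bm{v}\|_{L^{1}},\\
\|\mathcal{ICP}\bm{v}\|_{\infty}&\leq2T\|\om\|_{\infty}^{2}\|\bm{v}\|_{L^{1}} .
\end{align*}
The derivative of $(\mathcal{S}-1)\mathcal{P}\om$ equals $\mathcal{S}(\mathcal{IC})'\mathcal{SP}\om+\mathcal{SICP}\bm{v}$, so it is $O(\|\bm{v}\|_{L^{1}})$. Let $\bm{v}$ be $\bm{e}_{i}$ times a smooth bump of unit height centered at $c+\tau_{j}$. As the width tends to zero, \eqref{eq:rem} gives $\bm{A}'\to\bm{e}_{i}\bm{e}_{j}^{\top}$. The range of the derivative is a subspace of $\mathbb{R}^{3\times3}$, hence closed, and so it is the whole space.

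Let $\kappa=3-\operatorname{rank}\bm{A}(\oms)$. The singular value decomposition provides a matrix $\bm{X}$ for which $\det(\bm{A}(\oms)+\varepsilon\bm{X})$ is a nonzero multiple of $\varepsilon^{\kappa}$. The inverse function theorem, applied on a suitable nine-dimensional subspace, gives $\om_{\varepsilon}=\oms+O(\varepsilon)$ with $\bm{A}(\om_{\varepsilon})=\bm{A}(\oms)+\varepsilon\bm{X}$. Thus $\delta$ has a nonzero Taylor term of degree at most $\kappa\leq3$.

If $\oms$ is nonconstant, choose $c$ with $\dot{\om}^{\star}(c)\neq\bm{0}$. The last term of \eqref{eq:rem} equals $(\mathcal{ICSP}\om)(c,c-\tau)$. This is the integral of a bounded function over a region of area $\tau^{2}$. Therefore $\bm{r}=2\tau\dot{\om}^{\star}(c)+o(\tau)$, and a small $\tau_{1}$ gives $\bm{r}_{1}\neq\bm{0}$ and $\kappa\leq2$. \done

It remains to sum over centers and lags. With $\operatorname{sym}$ denoting the symmetric part, define
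\begin{align}
\Delta_{1}&=\int_{0}^{T}\!\!\int_{[0,\varrho(c)]^{3}}\delta^{2}\dd\bm{\tau}\dd c,\nonumber\\
\bm{Y}_{1}&=\int_{0}^{T}\!\!\int_{[0,\varrho(c)]^{3}}\operatorname{sym}(\bm{P}\adj\bm{A})\dd\bm{\tau}\dd c,\nonumber\\
\Delta_{*}&=\Delta_{0}+\Delta_{1},\qquad\bm{Y}_{*}=\bm{Y}_{0}+\bm{Y}_{1}.\label{eq:opt}
\end{align}
This pair uses no knowledge of the nominal motion.

\begin{theorem}\label{thm2}
The pair \eqref{eq:opt} has the following properties.
\begin{enumerate}
\item It is a mixing scheme for $\mathcal{J}=\Sym$, and it is entire in $(\om,\bm{u})$ with respect to the supremum norm. The regressor $\Delta_{*}$ depends only on $\om$, and is positive exactly when $k(\om)=0$.
\item For every blind $\oms$, with $\mu=\mu(\oms)$,
\[
\Delta_{*}(\oms+\varepsilon\bm{v})=Q_{*}(\bm{v})\varepsilon^{\mu}+O(\varepsilon^{\mu+1}),
\]
where $Q_{*}>0$ on an open dense subset of $\mathcal{X}$.
\item There is an entire estimator, both synchronized and element-wise non-expanding, with
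\[
\hat{\bm{J}}-\bm{J}=e^{-\Delta_{*}}(\hat{\bm{J}}^{0}-\bm{J}).
\]
\end{enumerate}
Hence the exponent in each part of Theorem~\ref{thm1} is sharp at every blind motion.
\end{theorem}

\textit{Proof}: 1) The identity $\bm{Y}_{*}=\Delta_{*}\bm{J}$ follows from \eqref{eq:D0} and \eqref{eq:sq}, and $\Delta_{0},\Delta_{1}\geq0$. The operator $\mathcal{S}$ is entire by \eqref{eq:vol}, and $\bm{\Phi}$ is entire by the Peano--Baker series. Both bounds are uniform in $(c,\bm{\tau})$. The remaining operations are bounded linear maps and products, so the pair is entire. If $k=0$, then $\Delta_{*}\geq\Delta_{0}>0$. If $k\geq1$, then $\Delta_{*}=0$ by Step 1 of the proof of Theorem~\ref{thm1}.

2) Theorem~\ref{thm1} gives the expansion, with a continuous form $Q_{*}\geq0$ of degree $\mu$. We must show that $Q_{*}\not\equiv0$. If $k\leq2$, then $\mu=2k$, and this follows from $\Delta_{*}\geq\Delta_{0}$ and Lemma~\ref{lem3}. If $k\geq3$, expand
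\[
\delta(\oms+\varepsilon\bm{v})=\sum_{j\geq0}\delta_{j}(\bm{v};c,\bm{\tau})\varepsilon^{j}.
\]
The series converges uniformly in $(c,\bm{\tau})$. Its coefficients are continuous in $(c,\bm{\tau})$, since they are built from uniformly convergent sums of iterated integrals of continuous functions. By Lemmas~\ref{lem1} and \ref{lem5}, there are $\bm{v}$ and $j\leq\mu/2$ with $\delta_{j}(\bm{v};\cdot)\not\equiv0$. For this $\bm{v}$, take the least such $j$. Then
\[
\Delta_{1}=\varepsilon^{2j}\iint\delta_{j}^{2}\dd\bm{\tau}\dd c+O(\varepsilon^{2j+1}),
\]
with a positive integral. Since $\Delta_{1}\leq\Delta_{*}=O(\varepsilon^{\mu})$, we obtain $2j=\mu$ and $Q_{*}(\bm{v})>0$. A continuous polynomial that is not identically zero is nonzero on an open dense set.

3) Let $\varphi$ be the entire function with $x\varphi(x)=1-e^{-x}$. Take
$\hat{\bm{J}}=\hat{\bm{J}}^{0}+\varphi(\Delta_{*})(\bm{Y}_{*}-\Delta_{*}\hat{\bm{J}}^{0})$,
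which is the solution of \eqref{eq:law} after time $1/\gamma$. \done

\section{Implications}\label{secIV}

We record four consequences and then the limits of the results.

1) \emph{The learning law of \cite{shao}.} The regressor in that law is
\[
\Delta_{\tt N}=\Delta+k_{\tt N}(1-\Xi),\qquad\Xi(t)=\exp\Big(-\int_{0}^{t}\Delta^{2}\dd\sigma\Big),
\]
where $\Delta(t)$ is a constant multiple of $\Delta_{0}$ computed on $[0,t]$. Because of the forgetting in \eqref{eq:NM}, the exponential rate stated in \cite{shao} is derived from the second term. Since $\mathcal{K}(\oms)$ is contained in the kernel on each $[0,t]$, the expansion in Appendix C gives $\Delta(t)=O(\varepsilon^{2k})$ uniformly on $[0,T]$. Thus $1-\Xi(T)=O(\varepsilon^{4k})$. By contrast, holding \eqref{eq:opt} after time $T$ makes \eqref{eq:law} converge exponentially whenever $k(\om)=0$, at a rate of generic order $\varepsilon^{\mu}$. The step from $4k$ to $2k$ only requires that the determinant not be squared. The step from $2k$ to $\mu$ is Theorem~\ref{thm2}, and Theorem~\ref{thm1} excludes any further step by smooth means on this horizon.

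2) \emph{General-purpose schemes.} The improvement cannot be obtained without using the rigid-body structure.

\begin{proposition}\label{prop1}
Let $\Delta$ and $\bm{Y}$ be defined on pairs of continuous signals $\bm{W}:[0,T]\to\mathbb{R}^{3\times6}$ and $\bm{y}:[0,T]\to\mathbb{R}^{3}$, with $\Delta$ of class $C^{12}$. Suppose that $\bm{Y}=\Delta\bm{\theta}$ and $\Delta\geq0$ whenever $\bm{y}=\bm{W}\bm{\theta}$, for every $\bm{W}$ and every $\bm{\theta}\in\mathbb{R}^{6}$. Then $\Delta(\bm{W}_{a},\bm{u}_{f})=O(\varepsilon^{2k(\oms)})$ along $\oms+\varepsilon\bm{v}$.
\end{proposition}

\textit{Proof}: Take a basis $\bm{x}_{1},\dots,\bm{x}_{6}$ whose first $k$ vectors span $\mathcal{K}(\oms)$, and use the signals $\bm{W}\bm{x}_{i}$ as coordinates of $\bm{W}$. At the nominal regressor, the first $k$ coordinates are zero. The functional $F(\bm{W})=\Delta(\bm{W},\bm{W}\bm{\theta})\geq0$ vanishes whenever $\bm{W}\bm{x}_{i}\equiv\bm{0}$, because $\bm{\theta}$ and $\bm{\theta}+\bm{x}_{i}$ then give the same data. By Lemma~\ref{lem2}, $F$ has no Taylor term of degree below $2k$ at the nominal regressor. Finally, $\bm{W}_{a}$ differs from its nominal value by $O(\varepsilon)$. \done

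This covers the constructions of \cite{aranovskiy,ortega,yi,bobtsov,wang,ortegaLS} whenever they are realized by smooth equations, with the regressor squared if it can change sign. For $k\geq3$, the scheme \eqref{eq:opt} has a strictly smaller exponent than any of them.

3) \emph{A start from rest.} If $\om(0)=\bm{0}$, as in the simulations of \cite{shao}, the momentum is obtained by integrating \eqref{eq:h}. This is the familiar momentum regression \cite{psiaki}, and it leads to a scheme with $3+6+9=18$ integrators, all initialized at zero:
\begin{equation}\label{eq:rest}
\begin{gathered}
\dot{\bm{h}}=\bm{h}\times\om+\bm{u},\quad\dot{\bm{N}}_{r}=\om\om^{\top},\quad\dot{\bm{M}}_{r}=\bm{h}\om^{\top},\\
\Delta_{r}=\det\bm{N}_{r},\qquad\bm{Y}_{r}=\operatorname{sym}(\bm{M}_{r}\adj\bm{N}_{r}).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop2}
Replace $\mathcal{X}$ by $\mathcal{X}_{0}=\{\om\in\mathcal{X}:\om(0)=\bm{0}\}$ in Definitions~\ref{def1} and \ref{def2}. Then Theorem~\ref{thm1} remains valid. Moreover, \eqref{eq:rest} at time $T$ is a mixing scheme that attains $\mu(\oms)$ at every blind $\oms\in\mathcal{X}_{0}$, for an open dense set of directions in $\mathcal{X}_{0}$.
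\end{proposition}

\textit{Proof}: If $\bm{K}\in\mathcal{K}(\oms)$, then $\|\bm{K}\oms\|$ is constant, so it is zero. Thus $\mathcal{K}(\oms)$ consists of the symmetric matrices that vanish on the span of $\oms$. If this span has dimension $j=0,1,2$, then $k=6,3,1$ and $\mu=2(3-j)$. For these values of $k$, the proof of Theorem~\ref{thm1} uses only constant rotations and planar perturbations, so it applies within $\mathcal{X}_{0}$.

Next, $\bm{M}_{r}=\bm{J}\bm{N}_{r}$ gives $\bm{Y}_{r}=\Delta_{r}\bm{J}$. Choose a frame in which the last $3-j$ components of $\oms$ vanish. Then $\Delta_{r}/\varepsilon^{2(3-j)}$ tends to the Gram determinant of $\omega^{\star}_{1},\dots,\omega^{\star}_{j},v_{j+1},\dots,v_{3}$. It is positive whenever these three functions are linearly independent, which is an open dense condition. \done

4) \emph{The price of synchronization.} The unmixed law $\dot{\hat{\bm{\theta}}}=-\gamma(\bm{N}\hat{\bm{\theta}}-\bm{M})$ is smooth. By Lemma~\ref{lem3}, its slowest rate is generically at least of order $\varepsilon^{2}$ at every blind motion. The same is true of the mixing scheme $\Delta=\lambda_{\min}(\bm{N})$, $\bm{Y}=\Delta\bm{N}^{-1}\bm{M}$, with $\bm{Y}=\bm{0}$ for singular $\bm{N}$, but this scheme is not smooth. Thus synchronization alone and smoothness alone are each compatible with the exponent two. Requiring both costs a factor $\varepsilon^{2}$ near a single-axis slew, and $\varepsilon^{4}$ near rest or a steady spin.

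5) \emph{Scope.} Theorem~\ref{thm1} concerns exponents on a fixed horizon. It does not bound the constants, and it does not prevent a small regressor from being amplified over a time that grows as $\varepsilon\to0$. It applies to the scalar regressors of \cite{shao}, but not to the complete composite estimate there, which is only approximately synchronized. Nonsmooth finite-time terms and the methods of \cite{glushchenko,saoud} also lie outside its hypotheses. The scheme \eqref{eq:opt} requires the stored signals on $[0,T]$, and we make no claim about its sensitivity to noise. None of the proofs uses a property of the feedback that generates $\bm{u}$.

\section{Closed-Form Examples}\label{secV}

\subsection{Rest and Single-Axis Slew}

Let $T=2\pi$ and $\om=\varepsilon[\sin t,\sin2t,\sin3t]^{\top}$. Then $\Delta_{r}=\pi^{3}\varepsilon^{6}$. For comparison, omit the filter and the forgetting factor in \eqref{eq:NM}, which changes only the constant in Lemma~\ref{lem3}. This gives
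\[
\bm{N}=\pi\varepsilon^{2}\operatorname{diag}(1,4,9,13,10,5)+O(\varepsilon^{3}),
\]
so $\det\bm{N}=23400\,\pi^{6}\varepsilon^{12}+O(\varepsilon^{13})$. Halving a small amplitude divides $\Delta_{r}$ by $64$. It divides the standard determinant by about $4096$, and its square by about $1.7\times10^{7}$. For the perturbed slew $\om=[\sin t,\varepsilon\sin2t,\varepsilon\sin3t]^{\top}$, we have $\Delta_{r}=\pi^{3}\varepsilon^{4}$, whereas $\Delta_{0}=O(\varepsilon^{6})$.

\subsection{Rod Motions}

For any smooth $\phi$, the motion
\[
\om=[\varepsilon\dot{\phi},\ \Omega\sin\varepsilon\phi,\ \Omega\cos\varepsilon\phi]^{\top}
\]
is a perturbation of a steady spin. Its values generally span $\mathbb{R}^{3}$, yet it cannot distinguish $\bm{J}$ from $\bm{J}+s\operatorname{diag}(0,1,1)$. Such motions raise the exponent at a steady spin from the value four, forced by planar motions, to six.

The case $k=2$ occurs for $\om=[\operatorname{sech}t,-\tanh t,\operatorname{sech}t]^{\top}$. This is a rod motion with axis $\bm{e}_{3}$, and it lies in the plane $\omega_{1}=\omega_{3}$. Near it, the exponent four of the standard determinant cannot be improved by any $C^{6}$ mixing scheme.

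\section{Conclusion}\label{secVI}

For noise-free inertia estimation on a fixed horizon, the optimal amplitude exponent of smooth regressor mixing has been determined at every non-exciting motion of a rigid body. It is six if the angular velocity is constant, four if it is nonconstant and at least two parameters are undetermined, and two otherwise. The same exponents govern smooth synchronized and element-wise non-expanding estimators. They are attained in generic directions by one scheme free of division and differentiation, and by an $18$-state filter when the body starts from rest. It remains open whether a finite-dimensional smooth filter driven by $\om$ and $\bm{u}$ can attain them for an arbitrary initial rate.

\section*{Appendix A\\Proof of Lemma~\ref{lem1}}

Let $\bm{K}\in\mathcal{K}(\om)$ and, in this appendix, $\bm{h}=\bm{K}\om$. Since $\dot{\bm{h}}=\bm{h}\times\om$, both $\|\bm{h}\|$ and $\om^{\top}\bm{K}\om$ are constant.

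The case $\om\equiv\bm{0}$ is immediate. For a nonzero constant $\om$, the condition is $\om\times\bm{K}\om=\bm{0}$, so $k=4$. If $\om=w\bm{n}$ with $w$ nonconstant, constancy of $\|\bm{h}\|$ forces $\bm{K}\bm{n}=\bm{0}$. This condition is also sufficient, so $k=3$. From now on, $\om$ is not confined to a line through the origin. In particular, if $\bm{h}$ is constant, then $\om\times\bm{h}\equiv\bm{0}$ forces $\bm{h}=\bm{0}$.

\emph{Singular elements.} Suppose that $\bm{K}=\bm{m}\bm{m}^{\top}$, and put $y=\bm{m}^{\top}\om$. Then $\dot{y}\bm{m}+y\,\om\times\bm{m}=\bm{0}$, so $y$ is constant. Hence $\bm{h}=\bm{0}$, and $\om$ is planar with normal $\bm{m}$. Suppose next that $\bm{K}$ has rank two, say $\bm{K}=\operatorname{diag}(K_{1},K_{2},0)$ after a rotation. Then $\|\bm{h}\|>0$, and the third component of \eqref{eq:E} gives $(K_{2}-K_{1})\omega_{1}\omega_{2}=0$. If $K_{1}\neq K_{2}$, then $\bm{h}$ takes at most four values and is a nonzero constant, which is impossible. Thus every element of rank two is a multiple of some $\mathbf{I}_{3}-\bm{n}\bm{n}^{\top}$.

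\emph{Planar motions.} Let $\om$ span the plane $\bm{m}^{\perp}$, and let $\bm{K}_{\parallel}$ denote the compression of $\bm{K}$ to this plane. Suppose that $\bm{K}_{\parallel}$ is singular, so that $\bm{K}_{\parallel}=\pm\bm{a}\bm{a}^{\top}$ for some vector $\bm{a}$. Constancy of $\om^{\top}\bm{K}\om$ makes $\bm{a}^{\top}\om$ constant, and with it the in-plane part of $\bm{h}$. Constancy of $\|\bm{h}\|$ then makes $\bm{h}$ constant. So $\bm{h}=\bm{0}$, and $\bm{K}$ is a multiple of $\bm{m}\bm{m}^{\top}$.

For any other $\bm{K}\in\mathcal{K}(\om)$, the determinant
\[
\det(\bm{K}+s\bm{m}\bm{m}^{\top})=\det\bm{K}+s\det\bm{K}_{\parallel}
\]
therefore vanishes for some $s$. The resulting matrix is not a multiple of $\bm{m}\bm{m}^{\top}$. It cannot have rank one, since $\om$ lies in only one plane. It is thus a multiple of some $\mathbf{I}_{3}-\bm{n}\bm{n}^{\top}$. Hence $\om$ is a rod motion, and $\bm{K}_{\parallel}$ is semidefinite and nonsingular, so $\operatorname{tr}\bm{K}_{\parallel}\neq0$. The linear map $\bm{K}\mapsto\operatorname{tr}\bm{K}_{\parallel}$ on $\mathcal{K}(\om)$ consequently has a one-dimensional kernel, and $k\leq2$. Conversely, a planar rod motion has the two independent elements $\bm{m}\bm{m}^{\top}$ and $\mathbf{I}_{3}-\bm{n}\bm{n}^{\top}$.

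\emph{Nonplanar motions.} Suppose that $\om$ is not planar and $k\geq2$. There are no elements of rank one, and the sum of two matrices $\mathbf{I}_{3}-\bm{n}\bm{n}^{\top}$ with different axes is positive definite. So $\mathcal{K}(\om)$ contains a nonsingular $\bm{K}$, which we may take to be diagonal. Then
\begin{equation}\label{eq:euler}
\dot{\omega}_{1}=\alpha_{1}\omega_{2}\omega_{3},\quad\dot{\omega}_{2}=\alpha_{2}\omega_{3}\omega_{1},\quad\dot{\omega}_{3}=\alpha_{3}\omega_{1}\omega_{2}
\end{equation}
for constants $\alpha_{i}$, and $\om$ is analytic and nowhere zero. The diagonal quadratic form
\[
C(\bm{x})=(\om^{\top}\bm{K}\om)\|\bm{K}\bm{x}\|^{2}-\|\bm{h}\|^{2}\bm{x}^{\top}\bm{K}\bm{x}
\]
has constant coefficients and vanishes along $\om$. It is nonzero, for otherwise $\bm{K}$ would be scalar and $\om$ constant. It is nondegenerate, for otherwise $\om$ would lie in a union of two planes, and by analyticity in one of them. The directions of $\om$ give infinitely many points of the irreducible conic $C=0$. By B\'ezout's theorem, every quadratic form that vanishes along $\om$ is a multiple of $C$.

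Let $\bm{L}\in\mathcal{K}(\om)$. After substituting \eqref{eq:euler}, the $i$-th component of $\bm{E}_{\bm{L}}[\om]$ is a quadratic form with no $\omega_{i}^{2}$ term. It must be the zero multiple of $C$. For $i=1$, the coefficient of $\omega_{2}^{2}$ is $L_{23}$, and that of $\omega_{2}\omega_{3}$ is $\alpha_{1}L_{11}-L_{22}+L_{33}$. By cyclic symmetry, $\bm{L}$ is diagonal and its diagonal is annihilated by
\[
\bm{Z}=\begin{bmatrix}\alpha_{1}&-1&1\\1&\alpha_{2}&-1\\-1&1&\alpha_{3}\end{bmatrix}.
\]
A matrix of rank at most one has $Z_{12}Z_{23}Z_{31}=Z_{21}Z_{32}Z_{13}$, whereas here the two sides are $-1$ and $1$. Hence $k\leq1$, a contradiction. \done

\section*{Appendix B\\Proof of Lemma~\ref{lem2}}

Taylor's formula gives $F(x+\varepsilon v+o(\varepsilon))=\varepsilon^{d}Q(v)+o(\varepsilon^{d})$. This proves that $Q\geq0$, as well as the second assertion. A nonzero form of odd degree changes sign, so $d$ is even. For the third assertion, replace $v_{i}$ by $\lambda v_{i}$ and write the value of $Q$ as $\sum_{n}\lambda^{n}Q_{n}(v)$. By hypothesis, the term with $n=0$ vanishes. Nonnegativity for small $\lambda$ of both signs then makes the term with $n=1$ vanish. Thus no multihomogeneous part has degree zero or one in $v_{i}$. \done

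\section*{Appendix C\\Proof of Lemma~\ref{lem3}}

Choose a basis $\bm{K}_{1},\dots,\bm{K}_{6}$ of $\Sym$ whose first $k$ elements span $\mathcal{K}(\oms)$. Up to a fixed congruence, $\bm{N}$ is the Gram matrix of the signals $\mathcal{H}\bm{E}_{\bm{K}_{i}}[\om]$ in a weighted $L^{2}$ space. Define
\[
\bm{y}_{i}=
\begin{cases}
\bm{K}_{i}\dot{\bm{v}}+\bm{v}\times\bm{K}_{i}\oms+\oms\times\bm{K}_{i}\bm{v}, & i\leq k,\\
\bm{E}_{\bm{K}_{i}}[\oms], & i>k .
\end{cases}
\]
Along $\oms+\varepsilon\bm{v}$, the signal $\bm{E}_{\bm{K}_{i}}$ equals $\varepsilon\bm{y}_{i}+O(\varepsilon^{2})$ for $i\leq k$, and $\bm{y}_{i}+O(\varepsilon)$ for $i>k$. Factoring $\varepsilon$ out of the first $k$ rows and columns gives the expansion of $\Delta_{0}$, with $Q_{0}$ a positive multiple of the Gram determinant of the $\mathcal{H}\bm{y}_{i}$. If $Q_{0}(\bm{v})\neq0$, the rescaled matrix tends to a positive definite limit, which gives the eigenvalue bound.

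Since $\mathcal{H}$ is injective, it remains to make the $\bm{y}_{i}$ linearly independent. Those with $i>k$ are independent, and hence remain so on some finite set of times. Choose a polynomial $\bm{v}$ with $\bm{v}=\dot{\bm{v}}=\bm{0}$ on this set, and with $\bm{v}(t_{j})=\bm{0}$, $\dot{\bm{v}}(t_{j})=\bm{e}_{j}$ at three further times $t_{j}$. Suppose that $\sum_{i}\lambda_{i}\bm{y}_{i}\equiv\bm{0}$. Evaluation on the finite set gives $\lambda_{i}=0$ for $i>k$. Evaluation at $t_{1},t_{2},t_{3}$ then gives $\sum_{i\leq k}\lambda_{i}\bm{K}_{i}=\bm{0}$, so all $\lambda_{i}$ vanish. \done

\end{document}
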